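# Optimal terminating series for Poisson/gamma random fields with a Gaussian kernel on $\mathbb R^d$

Claude

*Autonomous unpublished manuscript*

## Summary

The Inverse Lévy Measure algorithm represents a gamma random field by an infinite series, which must be cut short in use. We consider a field on all of $\mathbb R^d$ whose shape density and scale are bounded away from zero and infinity. It is smoothed by a Gaussian kernel to give the intensity of a Poisson process observed in a bounded window. To reproduce the law of the observed points within total variation distance $\varepsilon=e^{-L}$, every truncation needs on average at least of order $L^{1+d/2}$ terms as $\varepsilon\to0$. We construct a series of the same form that terminates and needs only of order $(L/\log L)^{d/2}$ terms. If the scale is uniformly continuous, no random measure does better asymptotically, even in the leading constant. For a stationary field in the plane, the error attainable with $M$ expected atoms falls from $\exp\{-(c+o(1))M^{1/2}\}$ to $\exp\{-(c'+o(1))M\log M\}$, with both constants explicit. The construction and its optimality extend to generalised gamma fields of index $\xi<\min(1,d/2)$.

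*Some key words:* Cox process; Edge effect; Gauss quadrature; Hermite function; Lévy process; Series representation; Total variation.

## 1. Introduction

A spatial point pattern is recorded in a bounded window, but the latent sources that generate it need not lie there. When the sources are the atoms of a gamma random field there are infinitely many in every region, and infinitely many regions contribute. A computation that represents the field explicitly can keep only finitely many atoms. We ask how few will do, and how they should be generated.

Theorem 1 of Wolpert & Ickstadt (1998) represents an inhomogeneous gamma field by a series whose locations are drawn from an arbitrary dominating distribution. It extends the representation of Ferguson & Klass (1972), and its first corollary states that the partial sums approximate the field in distribution. Many other series are now available (Rosiński, 2001; Lee, Miscouridou & Caron, 2023). Their truncation has been studied through moments (Arbel & Prünster, 2017) and through the total variation distance between laws of data (Campbell et al., 2019). Møller (2003) treats truncation and edge effects for shot noise Cox processes. Nguyen et al. (2020) study approximations with independent weights for finite base measures, and find them less efficient than truncations in the worst case. Brix & Kendall (2002) simulate cluster processes without edge effects, but their method does not supply a finite intensity given which the points are Poisson.

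Moment matching is an alternative to truncation. Tankov (2010) and Kohatsu-Higa, Ortiz-Latorre & Tankov (2014) match moments of a Lévy measure under a constraint on the jump rate. Hackmann & Kuznetsov (2016) use Gauss quadrature to approximate Lévy processes, including the gamma subordinator. Ma, Wu & Yang (2024) study the best approximation of a fixed Gaussian mixture by a finite one. None of these works determines how many atoms a random field of infinite extent requires.

In this paper we determine that number asymptotically for the Gaussian kernel. We keep the form of the Inverse Lévy Measure series and change the function being inverted. The sizes of the jumps are chosen by quadrature, as in the work just cited. Errors made far from the window are then cancelled by an exponentially small change to the Lévy measure, using the localisation of weighted polynomials described by Mhaskar & Saff (1985). The matching lower bound applies to every random measure, whatever the dependence among its atoms, and uses only the observed points. It counts atoms with polynomial statistics, an idea familiar from the estimation of support size (Wu & Yang, 2019).

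Section 2 sets out the model and finds the cost of truncation. The terminating series is constructed in § 3 and shown to be optimal in § 4. Examples are given in § 5 and limitations are discussed in § 6. Proofs are collected in the Appendix.

## 2. Lévy random fields and their truncation

For $0\le\xi<1$ and $\beta>0$ put

$$\rho_\beta(du)=c_\xi u^{-1-\xi}e^{-\beta u}\,du,\qquad c_\xi^{-1}=\int_0^\infty x^{-\xi}e^{-x}\,dx .$$

The $j$th moment of $\rho_\beta$ is $(1-\xi)_{j-1}\beta^{\xi-j}$ for $j\ge1$, where $(z)_j=z(z+1)\cdots(z+j-1)$. Let $\Gamma=\sum v_m\delta_{\sigma_m}$, where the pairs $(v_m,\sigma_m)$ form a Poisson process on $(0,\infty)\times\mathbb R^d$ with mean

$$\nu(du,s)\,ds=\alpha(s)\rho_{\beta(s)}(du)\,ds. \tag{2·1}$$

This is the gamma field when $\xi=0$, and the generalised gamma field of Brix (1999) otherwise. We write $\Gamma[\phi]=\int\phi\,d\Gamma$.

Let $\sigma_m$ be independent draws from a positive density $\pi$, and let $\tau_m$ be the jump times of an independent standard Poisson process. The Inverse Lévy Measure series sets

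$$\tau(u,s)=\nu([u,\infty),s)/\pi(s),\qquad v_m=\sup\{u>0:\tau(u,\sigma_m)\ge\tau_m\}, \tag{2·2}$$

with $\sup\emptyset=0$. Since $v_m\ge u$ exactly when $\tau_m\le\tau(u,\sigma_m)$, the nonzero terms form a Poisson process with mean $\nu$. This holds for any Lévy measure of the form $\nu(du,s)\,ds$.

Given $\Gamma$, the data $N$ are a Poisson process on a window $\mathcal X$ with intensity $\int k(x,s)\Gamma(ds)$. We assume the following throughout.

*Condition 1.* The functions $\alpha$ and $\beta$ are measurable and bounded away from zero and infinity on $\mathbb R^d$. The window is a bounded Borel set with the origin in its interior. The kernel is $k(x,s)=k_0\exp(-|x-s|^2/\theta^2)$, with $k_0,\theta>0$.

Put $\kappa(s)=\int_{\mathcal X}k(x,s)\,dx$, so that $\log\kappa(s)=-|s|^2/\theta^2+O(1+|s|)$.

A *finite field* is any nonnegative random measure $\Gamma'$ on $\mathbb R^d$ consisting of a finite random number $K$ of atoms. Its *error* is the total variation distance between the laws of $N$ and of the process $N'$ generated in the same way from $\Gamma'$. Let $M(\varepsilon)$ be the infimum of $E(K)$ over finite fields with error at most $\varepsilon$.

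Let $M_{\rm tr}(\varepsilon)$ be the same infimum over *truncations*, meaning fields obtained by retaining some of the atoms of $\Gamma$ according to any rule. These include the partial sums of every series that lists the atoms of $\Gamma$. We write $L=\log(1/\varepsilon)$, and all limits are as $\varepsilon\to0$.

**Proposition 1.** *If $\xi=0$ then*

$$M_{\rm tr}(\varepsilon)\sim\int\alpha(s)(L-|s|^2/\theta^2)_+\,ds\asymp L^{1+d/2},$$

*and this is attained by partial sums of* (2·2) *with a suitable $\pi$. If $\xi>0$ then $M_{\rm tr}(\varepsilon)\ge c\,\varepsilon^{-\xi/(1-\xi)}$ for some $c>0$ and all small $\varepsilon$.*

For the gamma field, therefore, no other exact series improves on (2·2) to first order.

## 3. A terminating series

### 3·1. *Matching moments at one site*

Let $\mu(dx)=x\rho_1(dx)$, a gamma distribution of shape $1-\xi$. Its orthogonal polynomials, normalised to equal one at zero, are the Laguerre polynomials

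$$P_n(x)=\sum_{i=0}^n(-1)^i\binom ni\frac{x^i}{(1-\xi)_i}.$$

Let $x_i$ and $w_i$ be the nodes and weights of the $n$-point Gauss rule for $\mu$, and put

$$G_{2n}=\sum_{i\le n}\frac{w_i}{x_i}\delta_{x_i},\qquad b_n=\frac{n!}{(1-\xi)_n},\qquad h_n=\sum_{i\le n}\frac{b_i}{i},$$

with $G_0=0$ and $h_0=0$. We have $b_n\asymp n^\xi$, and $b_n=1$ for the gamma field.

**Lemma 1.** (a) *The moments of $G_{2n}$ of orders $1,\dots,2n$ equal those of $\rho_1$, and its higher moments are no larger than those of $\rho_1$. Its mass is*

$$h_n=\int\{1-P_n(x)^2\}\,\rho_1(dx). \tag{3·1}$$

(b) *For each $n\ge0$ and $\eta>0$ there is a finitely supported measure on $(0,\infty)$, of mass at most $h_n+\eta$, whose moments of orders $1,\dots,2n+1$ equal those of $\rho_1$.*

Thus odd orders are almost free, while raising the order from $2n-2$ to $2n$ costs $b_n/n$. It will turn out that order $2n$ needs to be matched only where $|s|^2\le\theta^2L/(n\log L)$. This suggests the total cost

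$$A_\varepsilon=\sum_{n\ge1}\frac{b_n}{n}\,V\!\left(\frac{\theta^2L}{n\log L}\right),\qquad V(t)=\int_{|s|^2\le t}\alpha(s)\beta(s)^\xi\,ds. \tag{3·2}$$

For $\xi<d/2$ the sum converges and $A_\varepsilon\asymp(L/\log L)^{d/2}$.

### 3·2. *Allocation over sites*

Suppose that $\xi<d/2$. By changing the units of length and mass we may take $\theta^2=2$ and $k_0=1$; neither change affects $A_\varepsilon$. Fix $\eta\in(0,1)$, and choose $n_0\ge1$ with $\sum_{n\ge n_0}n^{\xi-1-d/2}\le\eta$. Define $G_{2n+1}$ by Lemma 1(b) for $n<n_0$, and as $G_{2n+2}$ for $n\ge n_0$. Let $G_{\ell,a}$ be $a^\xi$ times the image of $G_\ell$ under $x\mapsto x/a$. It shares its first $\ell$ moments with $\rho_a$.

Choose $\delta_0$ so large that

$$\delta(s)=\delta_0(1+|s|)^{-d-1}\ge2\kappa(s)e^{(1+|s|^2)/4}, \tag{3·3}$$

and put $a(s)=\beta(s)+\delta(s)$. In the decomposition $\rho_\beta=(1-e^{-\delta u})\rho_\beta+\rho_a$ we keep the first part, which is finite, and approximate the second. Set

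$$D=\lceil2(1+\eta)L/\log L\rceil,\quad J=\lceil e^{(\log L)^{1/2}}\rceil,\quad I=\lceil L^{1/2}\rceil,\quad r=e^{-3L^{1/2}}.$$

The number of moments matched at $s$ is

$$\ell(s)=\begin{cases}\lceil16L/(1+|s|^2)\rceil&\text{if }1+|s|^2\le16L/J,\\ \lfloor2(1+\eta)D/|s|^2\rfloor&\text{otherwise.}\end{cases}$$

We call these two regions the inner and outer zones. The discrepancy left in the $j$th moment is

$$g_j(s)=\alpha(s)\int u^j\{\rho_{a(s)}-G_{\ell(s),a(s)}\}(du).$$

### 3·3. *Correction in space*

Let $\psi_m$, indexed by multi-indices $m$, be the orthonormal Hermite functions on $\mathbb R^d$. Each is $e^{-|s|^2/2}$ times a polynomial of degree $|m|$. Put $Q_k(s,y)=\sum_{|m|\le k}\psi_m(s)\psi_m(y)$ and

$$c_j(s)=\int Q_D(j^{1/2}s,y)\,g_j(j^{-1/2}y)\,dy\qquad(1\le j\le J).$$

Then $g_j-c_j$ is orthogonal to $e^{-j|s|^2/2}$ times every polynomial of degree at most $D$.

Let $p_j$ be the polynomial of degree at most $I$ such that, for $0\le i\le I$, the integral $\int_0^1t^ip_j(t)\,dt$ is one if $i=j$ and zero otherwise. Define

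$$\tilde\nu(du,s)=\alpha(s)\{(1-e^{-\delta(s)u})\rho_{\beta(s)}+G_{\ell(s),a(s)}\}(du)+\sum_{j\le J}c_j(s)\,r^{-j-1}p_j(u/r)1_{(0,r)}(u)\,du. \tag{3·4}$$

The last term is signed and has total mass zero. It adds $c_j(s)$ to the $j$th moment for each $j\le J$.

**Theorem 1.** *Assume Condition* 1 *and $0\le\xi<\min(1,d/2)$. There is a constant $C$ such that, for each $\eta\in(0,1)$ and all sufficiently small $\varepsilon$, the measure $\tilde\nu$ is nonnegative and the following holds for every positive density $\pi$. The series* (2·2)*, with $\tilde\nu$ in place of $\nu$, has a Poisson number of nonzero terms with mean at most $(1+C\eta)A_\varepsilon$, and its sum has error at most $\varepsilon$.*

One choice of $\pi$ wastes no draws.

**Terminating Inverse Lévy Measure algorithm**

*Step 1.* Form $\tilde\nu$ by (3·4) and let $\tilde M$ be its total mass.

*Step 2.* List the jump times $\tau_m$ of a standard Poisson process on $(0,\tilde M)$.

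*Step 3.* For each of them draw $\sigma_m$ from $\pi(s)=\tilde\nu((0,\infty),s)/\tilde M$.

*Step 4.* Compute $v_m$ from (2·2) with $\tilde\nu$ in place of $\nu$, and return $\sum v_m\delta_{\sigma_m}$.

## 4. Optimality

The data reveal the field only after smoothing and Poisson sampling. The next lemma shows that they nevertheless determine certain of its moments very accurately. We keep the units of § 3·2, and call $e^{-|s|^2/2}$ times a polynomial of degree at most $k$ a *weighted polynomial of degree $k$*.

**Lemma 2.** *Fix $\eta\in(0,1)$ and an integer $j\ge1$. There is a constant $C_0$, depending only on the model, such that the following holds for all sufficiently small $\varepsilon$. Let $\Gamma'$ be a finite field with error at most $\varepsilon$, and let $\mathcal E=\{\Gamma'[\kappa]\le C_0L\}$. If $\phi_1,\dots,\phi_j$ are weighted polynomials whose degrees sum to at most $2(1-\eta)L/\log L$, then*

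$$\left|E\Big(1_{\mathcal E}\prod_{l\le j}\Gamma'[\phi_l]\Big)-E\Big(\prod_{l\le j}\Gamma[\phi_l]\Big)\right|\le e^{-\eta L/2}\prod_{l\le j}\|\phi_l\|_2 .$$

A weighted polynomial of degree $k$ can isolate a small cell anywhere well inside the ball $|s|^2<2k$. Applying $1-P_n^2$ to the mass in that cell gives a statistic that is at most one and vanishes if the cell is empty. Summing over cells leads to the lower bound.

**Theorem 2.** *Assume Condition* 1*, let $\beta$ be uniformly continuous, and let $0\le\xi<\min(1,d/2)$. Then $\liminf M(\varepsilon)/A_\varepsilon\ge1$.*

**Corollary 1.** *Under the conditions of Theorem* 2*, $M(\varepsilon)\sim A_\varepsilon$.*

*Proof.* Let $\eta\to0$ in Theorem 1 and apply Theorem 2. □

*Remark 1.* The restriction $\xi<d/2$ matters only when $d=1$. If $d=1$ and $\xi\ge1/2$, the proof of Theorem 2 still bounds $M(\varepsilon)$ below asymptotically by every partial sum of (3·2). Hence $M(\varepsilon)/(L/\log L)^{1/2}\to\infty$ in that case.

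## 5. Examples

### 5·1. *The stationary gamma field*

Let $\xi=0$, let $\alpha$ and $\beta$ be constant, and write $\omega_d$ for the volume of the unit ball. Proposition 1 and Corollary 1 give

$$M_{\rm tr}(\varepsilon)\sim\frac{2\alpha\omega_d\theta^d}{d+2}\,L^{1+d/2},\qquad M(\varepsilon)\sim\alpha\omega_d\theta^d\,\zeta(1+d/2)\left(\frac{L}{\log L}\right)^{d/2},$$

where $\zeta$ is the Riemann zeta function. Neither expression involves $\beta$, $k_0$ or the window.

The case $d=2$ is the stationary version of the forest model in § 3·2 of Wolpert & Ickstadt (1998). Inverting the two formulae, the least errors attainable with $M$ expected atoms are, as $M\to\infty$,

$$\exp\left\{-(1+o(1))\left(\frac{2M}{\pi\alpha\theta^2}\right)^{1/2}\right\}\quad\text{and}\quad\exp\left\{-(1+o(1))\frac{6M\log M}{\pi^3\alpha\theta^2}\right\}$$

for truncations and for arbitrary finite fields respectively.

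### 5·2. *The generalised gamma field in the plane*

Let $d=2$ and $0<\xi<1$, again with constant $\alpha$ and $\beta$. Since $b_n/n=\int_0^1t^{-\xi}(1-t)^{n-1}dt$, we have

$$\sum_{n\ge1}\frac{b_n}{n^2}=\int_0^1\frac{t^{-\xi}\log(1/t)}{1-t}\,dt=\sum_{i\ge1}(i-\xi)^{-2}.$$

For the inverse Gaussian field, $\xi=1/2$, this gives $M(\varepsilon)\sim\pi^3\alpha\beta^{1/2}\theta^2L/(2\log L)$. Every truncation needs at least a constant multiple of $1/\varepsilon$ terms.

## 6. Discussion

The terminating series approximates the law of the data. Its atoms are not a subset of those of $\Gamma$, and Proposition 1 shows that this departure is necessary. Suppose that the model has unknown parameters and that a field with error at most $\varepsilon$ is used for each of their values. Then the joint law of parameters and data changes by at most $\varepsilon$ in total variation. The posterior distribution of the parameters therefore changes by at most $2\varepsilon$ on average over the data.

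The results are asymptotic. The leading term describes the regime in which the radius $\theta(L/\log L)^{1/2}$ is large compared with the window, so it should not be read as a numerical guide for a window many kernel widths across. We count atoms, and do not count the work of computing (3·4), which is done once for each parameter value and tolerance.

Both bounds use the Gaussian form of the kernel. Other kernels, and the exact order when $d=1$ and $\xi\ge1/2$, are not settled here.

## Appendix

### *Proofs*

Constants $c,C>0$ may change from line to line but never depend on $\varepsilon$. Except in the first proof we take $\theta^2=2$ and $k_0=1$.

We use the following standard facts about Hermite functions (Thangavelu, 1993, Ch. 1). They satisfy $|\psi_m|\le1$ and $H\psi_m=(2|m|+d)\psi_m$, where $H=-\nabla^2+|s|^2$. Mehler's formula states that, for $0<t<1$,

$$\sum_mt^{|m|}\psi_m(s)^2=\{\pi(1-t^2)\}^{-d/2}\exp\{-|s|^2(1-t)/(1+t)\}.$$

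Consequently $W_k(s)=Q_k(s,s)^{1/2}$ satisfies

$$W_k(s)\le(1-t^2)^{-d/4}\,t^{-k/2}\exp\left\{-\frac{|s|^2(1-t)}{2(1+t)}\right\}. \tag{A·1}$$

*Proof of Proposition 1.* Let $\Gamma'$ be a truncation with error at most $\varepsilon$. Comparing the probabilities of an empty window gives

$$\varepsilon\ge E(e^{-\Gamma'[\kappa]}-e^{-\Gamma[\kappa]})\ge E\{e^{-\Gamma[\kappa]}(\Gamma-\Gamma')[\kappa]\}.$$

The number $Y_t$ of atoms of $\Gamma$ with $v_m\kappa(\sigma_m)>t$ is Poisson with finite mean $y(t)$, and $y(t)\to\infty$ as $t\to0$. At most $(\Gamma-\Gamma')[\kappa]/t$ of these atoms are omitted. Since $Y_t/y(t)\to1$ in mean, for fixed $B$ we obtain

$$E(K)\ge y(t)\{{\rm pr}(\Gamma[\kappa]\le B)-o(1)\}-e^B\varepsilon/t\qquad(t\to0). \tag{A·2}$$

If $\xi>0$ then $y(t)\ge ct^{-\xi}$ for small $t$. Take $t$ to be a large constant multiple of $\varepsilon^{1/(1-\xi)}$ to obtain the claim.

If $\xi=0$ then $y(t)=\int\alpha E_1(t\beta/\kappa)\,ds$, where $E_1(z)=\int_z^\infty u^{-1}e^{-u}du$. Use $E_1(z)=\{\log(1/z)\}_++O(1)$ where $|s|^2\le2\theta^2L$, and $E_1(z)\le1/z$ elsewhere. For $\varepsilon L^{-d}\le t\le\varepsilon$ this gives

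$$y(t)=\int\alpha(s)(L-|s|^2/\theta^2)_+\,ds+O(L^{(d+1)/2}).$$

The lower bound follows from (A·2) with $t=\varepsilon$, on letting $B\to\infty$ after $\varepsilon\to0$.

Conversely, retain the atoms counted by $Y_t$, with $t=\varepsilon L^{-d}$. The expected number of points lost is at most $\int\alpha\min(t,\kappa/\beta)\,ds=O(tL^{d/2})=o(\varepsilon)$. These atoms are the terms of (2·2) with $\tau_m<y(t)$ when $\pi=\alpha E_1(t\beta/\kappa)/y(t)$. □

*Proof of Lemma 1.* The Gauss rule has positive weights and its nodes are the zeros of $P_n$. It is exact up to degree $2n-1$, and it does not overestimate the integral of a function whose derivative of order $2n$ is nonnegative (Szegő, 1975, Ch. 3 and 15). This proves the assertions about moments in (a).

Apply the rule to the polynomials $(1-P_n^2)/x$ and $(1-P_n)/x$, both of which equal $1/x_i$ at $x_i$. The first shows that the mass of $G_{2n}$ is the integral in (3·1). The second shows that the mass equals

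$$\sum_{i=1}^n\binom ni\frac{(-1)^{i-1}}{i-\xi}=\int_0^1\{1-(1-t)^n\}t^{-1-\xi}\,dt.$$

The increment of this expression from $n-1$ to $n$ is $\int_0^1t^{-\xi}(1-t)^{n-1}dt=b_n/n$, so the mass is $h_n$.

For (b) with $n=0$, take $\eta\delta_{1/\eta}$. For $n\ge1$, add to $G_{4n}$ a mass $U^{-2n-1/2}$ at $U$. Then alter the $2n$ original masses so as to restore the moments of orders $1,\dots,2n$. This is a fixed nonsingular Vandermonde system with right-hand side $O(U^{-1/2})$. For large $U$ the resulting measure is therefore nonnegative with bounded mass, and its moment of order $2n+1$ tends to infinity with $U$.

The corresponding moment of $G_{2n}$ is at most that of $\rho_1$. Some convex combination of the two measures thus matches all $2n+1$ moments. The weight on the new measure tends to zero as $U\to\infty$, so the mass of the combination tends to $h_n$. □

*Proof of Theorem 1.* Constants may depend on $\eta$, except those multiplying $\eta$ in Step 3.

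*Step 1: the discrepancies.* By Lemma 1(a), the $j$th moments of $\rho_a$ and of the Gauss measures $G_{\ell,a}$ are at most $C(j-1)!\,a^{-j}$. The finitely many measures taken from Lemma 1(b) have $j$th moments at most $C^j$. They are used only where $|s|^2\ge cD$, and there $\kappa(s)e^{(1+|s|^2)/4}$ tends uniformly to zero. With (3·3) we obtain, for small $\varepsilon$ and all $j\ge1$,

$$|g_j(s)|\le C^jj!,\qquad\frac{\{2\kappa(s)\}^j}{j!}|g_j(s)|\le Ce^{-j(1+|s|^2)/4}. \tag{A·3}$$

The same bounds hold separately for the two moments whose difference is $g_j$.

We have $g_j(s)=0$ for $j\le\ell(s)$, and $\ell(s)\ge J$ in the inner zone. Hence, for $j\le J$, the function $g_j$ vanishes wherever $j|s|^2\le2(1+\eta)D$.

*Step 2: nonnegativity.* Choose $z>0$ with $(1+\eta)\tanh z>z$. Taking $t=e^{-2z}$ in (A·1) gives $W_D(y)\le C\exp(Dz-\tfrac12|y|^2\tanh z)$. Therefore

$$\int_{|y|^2>2(1+\eta)D}W_D(y)\,dy\le Ce^{-cD}.$$

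Taking instead $t=1-1/D$ gives $W_D(y)\le CD^{d/4}e^{-|y|^2/(4D)}$. Now $|Q_D(s,y)|\le W_D(s)W_D(y)$ and $C^JJ!=e^{o(D)}$, so Step 1 yields

$$|c_j(s)|\le e^{-cD}(1+|s|)^{-d-1}\qquad(j\le J). \tag{A·4}$$

Let $\lambda_l$ be the shifted Legendre polynomials on $[0,1]$, and let $\lambda_{lj}$ be the coefficient of $t^j$ in $\lambda_l$. Then $p_j=\sum_{l\le I}(2l+1)\lambda_{lj}\lambda_l$. Since $|\lambda_l|\le1$ and $|\lambda_{lj}|\le6^l$, we have $|p_j|\le C^I$ on $[0,1]$.

As $JC^Ir^{-J-1}=e^{o(D)}$, the last term of (3·4) has density at most $e^{-cD}(1+|s|)^{-d-1}$ in modulus. On $(0,r)$ the first term has density at least $c(1+|s|)^{-d-1}$. Thus $\tilde\nu\ge0$ for small $\varepsilon$.

*Step 3: the number of terms.* This number is Poisson with mean equal to the mass of $\tilde\nu$. The first term of (3·4) has mass $O(\int\delta\,ds)=O(1)$, and the last has mass zero. It remains to bound the integral of $\alpha a^\xi$ times the mass of $G_{\ell(s)}$.

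Fix $\xi'\in(\xi,d/2)$, so that $h_n\le Cn^{\xi'}$. The inner zone contributes at most

$$C\int_{|s|^2\le16L/J}(L/|s|^2)^{\xi'}ds=CL^{d/2}J^{\xi'-d/2}=o(D^{d/2}).$$

In the outer zone put $n(s)=\lfloor\ell(s)/2\rfloor=\lfloor(1+\eta)D/|s|^2\rfloor$. The excess of the mass of $G_{\ell(s)}$ over $h_{n(s)}$ contributes at most

$$C\eta D^{d/2}+C\sum_{n\ge n_0}n^{\xi-1}(D/n)^{d/2}\le C\eta D^{d/2}.$$

Finally, $a(s)-\beta(s)\to0$ as $|s|\to\infty$, so by dominated convergence

$$\int\alpha a^\xi h_{n(s)}\,ds=\sum_{n\ge1}\frac{b_n}nV\{(1+\eta)D/n\}+o(D^{d/2}).$$

For $t'>t$ we have $V(t')-V(t)\le C(t'^{d/2}-t^{d/2})$. The total mass is therefore at most $(1+C\eta)A_\varepsilon$ for small $\varepsilon$.

*Step 4: a bound for the error.* Group the observed points by the atom that generated them. The nonempty groups, each in random order, form a Poisson process whose intensity on $\mathcal X^j$ is

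$$\frac1{j!}\iint u^je^{-u\kappa(s)}\prod_{l\le j}k(x_l,s)\,\nu(du,s)\,ds.$$

The same formula holds for $\tilde\nu$. Two Poisson processes can be coupled so that they differ with probability at most the $L^1$ distance between their intensities. Put

$$\Delta_j(x_1,\dots,x_j)=\iint u^j\prod_{l\le j}k(x_l,s)\,(\nu-\tilde\nu)(du,s)\,ds.$$

Expand $e^{-u\kappa}$ in the difference of the intensities, writing each factor $\kappa$ as an integral over $\mathcal X$. Absolute convergence follows from Steps 1 and 2. Collecting terms of the same order, we find that the error is at most

$$\sum_{j\ge1}\frac{2^j}{j!}\int_{\mathcal X^j}|\Delta_j|. \tag{A·5}$$

*Step 5: orders $j>J$.* The contribution of $g_j$ is bounded using (A·3). In the inner zone only $j>\ell(s)$ occur, and they contribute at most $CL^{d/2}e^{-4L}$. The outer zone contributes at most

$$C\int_{1+|s|^2>16L/J}e^{-J(1+|s|^2)/4}\,ds\le Ce^{-2L}.$$

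The $j$th moment of the last term of (3·4) is zero for $J<j\le I$. For $j>I$ it is at most $JC^Ir^{I-J}(1+|s|)^{-d-1}$ in modulus. Since $\kappa$ is bounded, these moments contribute at most $e^{-3L+o(L)}$ to (A·5).

*Step 6: orders $j\le J$.* With $y=x_1+\dots+x_j$,

$$\Delta_j=e^{-\sum|x_l|^2/2}\int e^{y\cdot s}e^{-j|s|^2/2}\{g_j(s)-c_j(s)\}\,ds.$$

By orthogonality we may subtract from $e^{y\cdot s}$ its Taylor polynomial of degree $D$. As $|y|\le Cj$, the remainder is at most $(Cj|s|)^{D+1}e^{Cj|s|}/(D+1)!$ in modulus. We also have

$$e^{Cj|s|-j|s|^2/4}\le e^{C^2j},\qquad\int|s|^{D+1}e^{-|s|^2/4}ds\le C^DD^{D/2}.$$

By (A·3) and (A·4), and because $\log J=o(\log L)$,

$$|\Delta_j|\le(CJ)^{D+1}C^JJ!\,D^{-D/2}=\exp\{-(1+\eta+o(1))L\}.$$

Together with Step 5, this shows that (A·5) is $o(\varepsilon)$. □

*Proof of Lemma 2.* Since $\kappa/\beta$ is bounded and $\kappa$ is integrable, $T=N(\mathcal X)$ satisfies $E(e^{tT})<\infty$ for some $t>0$. Choose $C_0$ so that ${\rm pr}(T>C_0L/2)\le\varepsilon$ for small $\varepsilon$.

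Outside $\mathcal E$, the count $T'=N'(\mathcal X)$ is conditionally Poisson with mean above $C_0L$. It then exceeds $C_0L/2$ with conditional probability at least $1/2$. Hence ${\rm pr}(\mathcal E^c)\le4\varepsilon$. We may couple the two models so that $\mathcal E\cap\{N=N'\}$ fails with probability at most $5\varepsilon$.

Both $Y=T$ and $Y=T'1_{\mathcal E}$ satisfy $E(e^{tY})\le e^{CL}$. For a sufficiently large constant $B$, the inequality $Y^j\le(2BL)^j+Ce^{t(Y-BL)}$ shows that the integral of $Y^j$ over the failure event is at most $C\varepsilon L^j$.

Sum any function bounded by one over the ordered $j$-tuples of distinct observed points. It follows that the $j$th factorial moment densities of $N$, and of $N'$ restricted to $\mathcal E$, differ by at most $C\varepsilon L^j$ in $L^1(\mathcal X^j)$.

Put $e_z(s)=e^{z\cdot s-|s|^2/2}$ and

$$\Phi(z_1,\dots,z_j)=E\Big(1_{\mathcal E}\prod_l\Gamma'[e_{z_l}]\Big)-E\Big(\prod_l\Gamma[e_{z_l}]\Big).$$

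Since $k(x,s)=e^{-|x|^2/2}e_x(s)$, we have shown that $\int_{\mathcal X^j}|\Phi|\le C\varepsilon L^j$.

Choose $b>0$ with $[-5b,5b]^d\subset\mathcal X$. If the coordinates of $z\in\mathbb C^d$ have modulus at most $4b$, Jensen's inequality on a cube centred at ${\rm Re}\,z$ gives $|e_z|\le C\kappa$. Thus $\Phi$ is analytic and bounded by $CL^j$ on the polydisc of radius $4b$ in $\mathbb C^{jd}$.

Let $P$ be the Taylor polynomial of $\Phi$ of degree $n=\lceil L\rceil$ in each variable. On $[-b,b]^{jd}$ we have $|\Phi-P|\le CL^j4^{-n}\le C\varepsilon L^j$. Expansion in Legendre polynomials bounds the supremum of $|P|$ on this cube by $Cn^{2jd}$ times its integral, and hence by $\varepsilon L^C$.

Bernstein's inequality states that a polynomial of degree $n$ bounded by one on $[-1,1]$ is bounded at $w\in\mathbb C$ by $\max_\pm|w\pm(w^2-1)^{1/2}|^n$, which is at most $e^{n|w|}$. Applied in each variable, it gives

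$$|P(z)|\le\varepsilon L^C\exp\Big(n\sum_i|z_i|/b\Big).$$

Cauchy's estimate with radii $bm_i/n$ now yields

$$|\partial^m\Phi(0)|=|\partial^mP(0)|\le\varepsilon L^C(CL)^{|m|}\qquad(|m|\le L). \tag{A·6}$$

These derivatives are the differences in the lemma when each $\phi_l$ is a monomial times $e^{-|s|^2/2}$.

In one dimension, the coefficient of $s^{q-2i}$ in $e^{s^2/2}\psi_q(s)$ has modulus at most $2^{q/2}q^{2i}/\{i!\,(q!)^{1/2}\}$. For $q\le L$, weighting these coefficients by $(CL)^{q-2i}$ and summing gives at most $(C'L)^q/(q!)^{1/2}$.

Now let the $\phi_l$ be Hermite functions of total degree $q\le2(1-\eta)L/\log L$. Use (A·6) and the inequality $\prod_im_i!\ge q!/(jd)^q$. The difference in the lemma is at most

$$\varepsilon L^C(CL)^q/(q!)^{1/2}\le\exp\{-L+(1-\eta+o(1))L\},$$

since the left side increases with $q$ in this range. A general $\phi_l$ is a combination of $O(L^d)$ Hermite functions with coefficients at most $\|\phi_l\|_2$ in modulus. This completes the proof. □

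*Proof of Theorem 2.* Fix $\eta\in(0,1/3)$, an integer $n_0\ge1$ and $\eta'>0$. In this proof put $D=2(1-\eta)L/\log L$.

Partition $\mathbb R^d$ into cubes $B_i$ of side $v$ with centres $s_i$. Take $v$ so small that $v^d\le\eta'$ and $|\beta(s_i)/\beta(s)-1|\le\eta'$ on each $B_i$. Let $\chi_i$ be translates of one smooth function with values in $[0,1]$, such that $\chi_i$ is supported inside $B_i$ and equals one except on a fraction $\eta'$ of it.

Let $n_i$ be the largest $n\le n_0$ with $n|s_i|^2\le(1-3\eta)D$. Discard the cubes with $n_i=0$, leaving $O(D^{d/2})$ of them. Put

$$k_i=\lfloor(1-\eta)D/(2n_i)\rfloor,\qquad\phi_i(s)=\beta(s_i)\int Q_{k_i}(s,y)\chi_i(y)\,dy.$$

With $q=\lfloor D/2\rfloor$, define

$$\Psi(s)=e^{-|s|^2/2}\sum_{l\le q}\frac{(|s|^2/2)^l}{l!}.$$

This is a weighted polynomial of degree $2q\le D$. It satisfies $0<\Psi\le1$ and $\int\Psi\le CD^{d/2}$.

*Step 1: isolating a cube.* We claim that, for every $p>0$,

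$$|\phi_i(s)-\beta(s_i)\chi_i(s)|\le C_pD^{-p}\Psi(s)\qquad(s\in\mathbb R^d), \tag{A·7}$$

uniformly in $i$.

In the variable $y=s-s_i$ we have $H-|s_i|^2=-\nabla^2+2s_i\cdot y+|y|^2$. Hence $\|(H-|s_i|^2)^l\chi_i\|_2\le C_lD^{l/2}$ for every integer $l\ge1$. For $|m|>k_i$ we have $|s_i|^2\le2(1-\eta)|m|$, so the Hermite coefficients of $\chi_i$ satisfy

$$\Big|\int\chi_i\psi_m\Big|\le C_l(D^{1/2}/|m|)^l.$$

Since $k_i\ge cD$ and $|\psi_m|\le1$, the left side of (A·7) is at most $C_lD^{d-l/2}$ for $l>d$. Where $|s|^2\le2q$, monotonicity of the Poisson distribution function gives $\Psi(s)\ge e^{-q}q^q/q!\ge cq^{-1/2}$. This proves (A·7) in that region.

Now let $|s|^2=2qx$ with $x\ge1$. Here $\chi_i(s)=0$ for small $\varepsilon$, and $|\phi_i(s)|\le CW_{k_i}(s)$. Take $t=e^{-2z}/x^2$ in (A·1), with $z>0$ fixed. Since $2xt/(1+t)\le1-\tanh z$ and $k_i\le q$,

$$W_{k_i}(s)\le Ce^{k_iz-q\tanh z}\,x^qe^{q-qx}.$$

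The last term of $\Psi$ gives $\Psi(s)\ge cq^{-1/2}x^qe^{q-qx}$. For small $\varepsilon$ we have $k_i\le(1-\eta/2)q$, so a small fixed $z$ makes $k_iz-q\tanh z\le-cq$. This proves (A·7) everywhere.

*Step 2: counting atoms.* Let $f_n=1-P_n^2$. Then $f_n(y)\le\min(1,C|y|)$ for all real $y$ and $n\le n_0$. Let $\Gamma'$ be a finite field with error at most $\varepsilon$.

At most $K$ cubes contain an atom of $\Gamma'$. For each of the others, (A·7) gives $|\Gamma'[\phi_i]|\le C_pD^{-p}\Gamma'[\Psi]$. Therefore

$$\sum_if_{n_i}(\Gamma'[\phi_i])\le K+C_pD^{d/2-p}\,\Gamma'[\Psi].$$

Multiply by $1_{\mathcal E}$ and take expectations. Lemma 2 with $j=1$ gives $E(1_{\mathcal E}\Gamma'[\Psi])\le CD^{d/2}$, so the last term contributes $o(1)$ when $p>d$.

The polynomial $f_{n_i}$ has degree $2n_i$ and no constant term. Moreover $2n_ik_i\le D$ and $\|\phi_i\|_2\le C$, so Lemma 2 applies to each of its monomials. We obtain

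$$E(K)\ge\sum_iE\{f_{n_i}(\Gamma[\phi_i])\}-o(1).$$

Every cumulant of $\Gamma[\Psi]$ is $O(D^{d/2})$, and the moments of $\Gamma[\chi_i]$ are bounded uniformly in $i$. By (A·7) with $p$ large, we may replace each $\phi_i$ by $\beta(s_i)\chi_i$ at a further total cost of $o(1)$.

*Step 3: evaluating the sum.* In this step the implied constants depend only on $n_0$ and the model. Put $V_i=\int_{B_i}\alpha\beta^\xi ds$. For $j\le2n_0$, the $j$th cumulant of $\beta(s_i)\Gamma[\chi_i]$ is

$$(1-\xi)_{j-1}\int_{B_i}\alpha\beta^\xi\{\beta(s_i)\chi_i/\beta\}^j\,ds=(1-\xi)_{j-1}V_i+O(\eta'v^d).$$

The $j$th moment differs from this cumulant by $O(v^{2d})=O(\eta'v^d)$. Since $(1-\xi)_{j-1}$ is the $j$th moment of $\rho_1$, equation (3·1) gives

$$E\{f_{n_i}(\beta(s_i)\Gamma[\chi_i])\}=h_{n_i}V_i+O(\eta'v^d).$$

The retained cubes have total volume $O(D^{d/2})$. Summing over them and using $h_n=\sum_{l\le n}b_l/l$, we conclude that

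$$M(\varepsilon)\ge\sum_{n\le n_0}\frac{b_n}nV\{(1-3\eta)D/n\}-\{C\eta'+o(1)\}D^{d/2}.$$

Divide by $A_\varepsilon$ and let $\varepsilon\to0$, then $\eta'\to0$, then $\eta\to0$, and finally $n_0\to\infty$. The condition $\xi<d/2$ is used only for the convergence of (3·2), which also justifies Remark 1. □
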